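# The Worst-Case Size of Sample-Splitting Tests for Wasserstein Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample-splitting portmanteau test of Dai, Jiang, Li and Shao (2025) for the first-order autoregressive transport map model owes its chi-square calibration to a covariance identity that was supported only numerically. We show that the identity can fail at every nonzero value of the contraction parameter, and we find the exact order of the resulting size distortion. Fix such a value, the number of lags and the nominal level $\beta$. Consider innovation maps with slopes bounded away from zero and effective dimension at most $D$, lying in a Hölder ball of smoothness $s\in[1,2]$ and radius $R$ around the identity. For bounded $R$ and large $D$, the supremum $\beta^*$ of the limiting null rejection probability of the half-sample test satisfies
$$\frac{\beta^*-\beta}{1-\beta^*}\asymp R\,D^{(5/4-s)_+}.$$
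When the dimension is unrestricted, $\beta^*=1$ if and only if $s<5/4$. This dichotomy holds for every radius and for every split into fixed positive fractions of the sample.

## 1 Introduction

Time series of probability distributions arise in demography, finance and climatology, and several autoregressive models are now available for them. Zhang et al. (2022) and Chen et al. (2023) work in a tangent space of the Wasserstein space. The autoregressive transport map (ATM) model of Zhu and Müller (2023), extended by Ghodrati and Panaretos (2024), instead composes a contracted copy of the previous transport map with a random innovation map.

Residual diagnostics for any such model must account for parameter estimation. One approach estimates its effect on the residual autocorrelations (McLeod, 1978). Another is the half-sample device (Durbin, 1976), which Davis and Fernandes (2025) brought to time series: fit the model on half of the data and compute residuals on all of it. The estimation effect then cancels, provided that
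$$M_2=-M_1\,\mathbb E[m^2].\tag{$*$}$$
Here $m$ is the influence function of the estimator, $M_1$ is the derivative of the residual autocovariances in the parameter, and $M_2$ is their covariance with $m$. Davis and Fernandes verify this condition for ARMA and GARCH models, and Tao et al. (2026) verify an analogue for generalized spectral tests. For vector time series, Jasiak and Manafi Neyazi (2026) observe that it must be checked case by case, and that it holds when the estimator minimizes the portmanteau statistic itself.

Dai et al. (2025) developed both approaches for the ATM(1) model fitted by least squares, and their simulations favor sample splitting. They left $(*)$ unproved and supported it with numerical results for three innovation laws. To our knowledge, neither the identity nor the size of the test in its absence has been settled since. We make three contributions, all for a fixed nonzero contraction parameter and a fixed number of lags.

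(a) We construct correctly specified ATM(1) models under which the limiting rejection probability is arbitrarily close to one. The innovations take finitely many smooth values and are arbitrarily close to the identity in $C^1$. No other positive splitting fractions, and no larger fixed critical value, remove the problem.

(b) We determine the order of the worst-case distortion over Hölder balls of innovations with slopes bounded away from zero, jointly in the radius and the effective dimension. The dependence on the dimension disappears exactly at smoothness $5/4$, with no logarithmic factor at the threshold.

(c) We prove that $(*)$ is false for two of the three laws used to validate it, whenever the contraction parameter is negative and close enough to zero.

As in Dai et al. (2025), the transport maps are fully observed. We first let the sample size tend to infinity and then take the worst innovation law, so our upper bounds are not finite-sample guarantees.

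We write $\mathrm{id}$ for the identity map, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$. For a random function, $\|f\|_p=(\mathbb E\int_0^1|f|^p)^{1/p}$, and $\|f\|_\infty$ is the essential supremum. The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the quantities fixed in Theorem 4.1, and never on the innovation law.

## 2 ATM model and estimation

### 2.1 The model

Let $\mathcal T$ be the set of nondecreasing maps of $[0,1]$ that fix both endpoints. For $T\in\mathcal T$, put $\alpha\odot T=\mathrm{id}+\alpha(T-\mathrm{id})$ if $\alpha\ge0$, and $\alpha\odot T=\mathrm{id}+\alpha(\mathrm{id}-T^{-1})$ if $\alpha<0$. The ATM(1) model is
$$T_i=T_{\epsilon_i}\circ[\alpha\odot T_{i-1}].\tag{1}$$
Throughout, $0<|\alpha|<1$. We write $T_{\epsilon_i}=\mathrm{id}+u_i$, and $u$ for a generic copy of $u_i$, with law $P$.

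**Assumption 2.1.** The $T_{\epsilon_i}$ are i.i.d., strictly increasing, continuously differentiable elements of $\mathcal T$. Moreover, $\mathbb Eu(x)=0$ for all $x$, $\|u\|_2>0$ and $\|u'\|_\infty<\infty$.

Under this assumption, (1) has a unique stationary solution, which is ergodic and consists of homeomorphisms (Appendix A). We observe $T_1,\dots,T_n$ from this solution.

Let $\mathcal C$ be the covariance operator of $u$, with kernel $\mathcal C(x,y)$, and define
$$\sigma_1^2=\mathbb E\|u\|^2=\operatorname{tr}\mathcal C,\qquad \sigma_2^4=\mathbb E\langle u_1,u_2\rangle^2=\operatorname{tr}\mathcal C^2,\qquad d=\sigma_1^4/\sigma_2^4.$$
The *effective dimension* $d$ lies between $1$ and the rank of $\mathcal C$. It is also the scale factor in the test statistic of Section 3.

### 2.2 Estimation

The least squares estimator of Zhu and Müller (2023) regresses $T_i-\mathrm{id}$ in $L^2[0,1]$ on $T_{i-1}-\mathrm{id}$, and separately on $\mathrm{id}-T_{i-1}^{-1}$. It returns the slope of the better fit.

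Let $X_i=T_i-\mathrm{id}$ if $\alpha>0$ and $X_i=\mathrm{id}-T_i^{-1}$ if $\alpha<0$. Put $A_i=\alpha\odot T_i=\mathrm{id}+\alpha X_i$ and $\Xi=\|X_0\|_2^2$. Then
$$T_i-\mathrm{id}=\alpha X_{i-1}+u_i\circ A_{i-1}.\tag{2}$$
The difference quotients of $A_i$ are at least $1-|\alpha|$, so $A_i^{-1}$ is Lipschitz. Define
$$h_i=X_i\circ A_i^{-1},\qquad w_i=h_i\,(A_i^{-1})'=h_i-\alpha h_ih_i',$$
where we used $A_i^{-1}=\mathrm{id}-\alpha h_i$. A change of variables gives
$$\langle f\circ A_i,X_i\rangle=\langle f,w_i\rangle\quad\text{for continuous }f.\tag{3}$$
Thus $w_i$ governs the least squares score, whereas $h_i$ governs the response of the residuals to the parameter.

## 3 The sample-splitting test

Let $f_n/n\to k_f\in(0,1]$ and $l_n/n\to k_l\in(0,1]$, and put $k_{ra}=k_l/k_f$ and $k_{ov}=(k_f+k_l-1)_+/k_f$. We call the split *balanced* if $k_{ra}=2k_{ov}$. The half-sample choice $f_n=\lfloor n/2\rfloor$, $l_n=n$ is balanced.

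Compute the estimator $\widehat\alpha$ from the first $f_n$ observations, and the residuals $\widehat u_i=T_i\circ[\widehat\alpha\odot T_{i-1}]^{-1}-\mathrm{id}$ from the last $l_n$. With sums over the available residuals, set
$$\widehat\sigma_1^2=\frac1{l_n}\sum_i\|\widehat u_i\|^2,\qquad \widehat\sigma_2^4=\frac1{l_n}\sum_i\langle\widehat u_i,\widehat u_{i+1}\rangle^2,\qquad \widehat\rho(k)=\frac{\sum_i\langle\widehat u_i,\widehat u_{i+k}\rangle}{\sum_i\|\widehat u_i\|^2}.$$
The test rejects when
$$Q_n^S=l_n\,\frac{\widehat\sigma_1^4}{\widehat\sigma_2^4}\sum_{k=1}^K\widehat\rho(k)^2>\chi_K^2(1-\beta).$$

Define $a,b\in\mathbb R^K$ and $v\ge0$ by
$$a_k=\frac{\mathbb E\langle u_0,h_{k-1}\rangle}{\Xi},\qquad b_k=\frac{\mathbb E\langle\mathcal Cu_0,w_{k-1}\rangle}{\sigma_2^4},\qquad v=\frac{\mathbb E\langle\mathcal Cw_0,w_0\rangle}{\sigma_2^4}.$$
The next result is essentially Theorem 4.2 of Dai et al. (2025) in this notation. We include a proof under our assumption.

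**Proposition 3.1.** *Under Assumption 2.1, $Q_n^S\to_d Z^\top\Lambda Z$, where $Z\sim\mathcal N(0,I_K)$ and*
$$\Lambda=I_K-k_{ov}(ab^\top+ba^\top)+k_{ra}\,v\,aa^\top.\tag{4}$$

We denote the limiting null rejection probability by
$$\beta(P)=\mathbb P\{Z^\top\Lambda Z>\chi^2_K(1-\beta)\}.$$
Since $M_1=-\Xi a$, $M_2=\sigma_2^4b/\Xi$ and $\mathbb E[m^2]=\sigma_2^4v/\Xi^2$, identity $(*)$ says that $b=va$. For a balanced split it gives $\Lambda=I_K$.

To see why the identity is plausible, replace $X_i$, $h_i$ and $w_i$ by the linear process
$$L_i=\sum_{j\ge0}\alpha^ju_{i-j}.$$
With $\mathbf e=(1,\alpha,\dots,\alpha^{K-1})^\top$, this yields $a=(1-\alpha^2)\mathbf e$, $b=\mathbf e$ and $v=(1-\alpha^2)^{-1}$, so that $b=va$. Any failure is therefore due to the nonlinearity of composition and inversion.

**Remark 3.1.** We correct two apparent misprints in Dai et al. (2025). Their $\widehat\sigma_2^4$ is printed with the square outside the average, which would make it converge to zero. Their $M_2$ is printed with the influence function one step too late, which would make it vanish. We use the timing of Davis and Fernandes (2025).

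## 4 Worst-case size

### 4.1 The smoothness threshold

Fix $\underline c\in(0,1)$. For $s\in[1,2]$, let $\mathcal P_s(R,D)$ be the set of laws that satisfy Assumption 2.1, have $d\le D$, and almost surely obey
$$T_\epsilon'(x)\ge\underline c,\qquad |u'(x)-u'(y)|\le R|x-y|^{s-1}\quad\text{for all }x\neq y.$$
Since $u'$ vanishes somewhere, these laws also satisfy $|u'|\le R$. Put
$$\beta^*_s(R,D)=\sup\{\beta(P):P\in\mathcal P_s(R,D)\}.$$

**Theorem 4.1.** *Fix $0<|\alpha|<1$, $K\ge1$, $\beta\in(0,1)$, $s\in[1,2]$, $\underline c\in(0,1)$, $\bar R>0$ and $k_f,k_l\in(0,1]$. There is $D_0$ such that the following hold for all $0<R\le\bar R$ and $D_0\le D<\infty$, with*
$$\kappa=R\,D^{(5/4-s)_+}.$$

*(i) For every split, $1-\beta_s^*(R,D)\asymp(1+\kappa)^{-1}$.*

*(ii) For a balanced split, $\beta_s^*(R,D)-\beta\asymp\min(1,\kappa)$, and $|\beta(P)-\beta|\lesssim\kappa$ for all $P\in\mathcal P_s(R,D)$. Consequently,*
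$$\frac{\beta_s^*(R,D)-\beta}{1-\beta_s^*(R,D)}\asymp\kappa.$$

Letting $D\to\infty$ in part (i) gives the following dichotomy.

**Corollary 4.1.** *In the setting of Theorem 4.1, for every $R>0$ and every split, $\beta_s^*(R,\infty)=1$ if and only if $s<5/4$.*

Because $\beta$ is arbitrary, no fixed critical value controls the size when $s<5/4$. When $s\ge5/4$, a balanced test has distortion $O(R)$ in every dimension, and this order cannot be reduced.

The rate at $s=1$ is the worst that any law satisfying Assumption 2.1 can produce.

**Proposition 4.1.** *Under Assumption 2.1, $v|a|^2\le\sqrt d/(1-|\alpha|)$ and $1-\beta(P)\gtrsim d^{-1/4}$.*

### 4.2 Least favorable innovations

Choose a nonzero $\psi\in C_c^\infty(0,1)$, extended by zero and scaled so that $\sqrt3\,|\psi^{(j)}|+|(\psi\psi')^{(j)}|\le1$ for $j=0,1,2$. Let $\zeta,\zeta_1,\dots,\zeta_N$ be independent uniform signs, and put
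$$S(x)=\sum_{\ell=1}^N\zeta_\ell\,\psi(Nx-\ell+1),\qquad \Phi(x)=\sum_{\ell=1}^N(\psi\psi')(Nx-\ell+1).$$
For $0<\eta<1$, let $P^\pm_{N,\eta}$ be the law of
$$u=\pm\frac\eta N\Big\{\sqrt{2+\zeta}\;S+N^{-1/4}\zeta\,\Phi\Big\}.\tag{5}$$
This law satisfies Assumption 2.1, and
$$|u|\le\eta/N,\qquad |u'|\le\eta,\qquad |u''|\le\eta N,\qquad d\le N+1.\tag{6}$$
It satisfies the contraction assumption of Dai et al. (2025), by Appendix A. For small $\eta$ it also satisfies their moment assumption on the residual derivative, because Lemma B.1 keeps the slopes of $T_i$ in $[1/2,2]$.

**Theorem 4.2.** *In the setting of Theorem 4.1, there are $\eta_1>0$ and $N_0$ such that the following hold for $0<\eta\le\eta_1$ and $N\ge N_0$, with $\tau=\eta N^{1/4}$.*

*(i) For every split and either sign, $1-\beta(P^\pm_{N,\eta})\lesssim(1+\tau)^{-1}$.*

*(ii) For a balanced split and $\tau\le\eta_1$, one of the two signs gives $\beta(P^\pm_{N,\eta})-\beta\gtrsim\tau$.*

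Bumps with random signs are a standard device in nonparametric testing (Ingster and Suslina, 2003). Their role here comes from the identity $SS'=N\Phi$. Composition adds terms of the form $uu'$ to $w_i$. The local signs cancel in $SS'$, so these terms concentrate in the single direction $\Phi$, even though $u$ is spread over $N$ directions.

The second term in (5) places a weak common factor in that direction. It contributes a vanishing share of $\sigma_1^2$, but it inflates the variance of the estimator by a factor of order $1+\tau^2$. A Hölder constraint permits $\eta\asymp RN^{1-s}$, which gives $\tau\asymp RN^{5/4-s}$.

**Remark 4.1.** The McLeod type test of Dai et al. (2025) estimates the full limiting covariance matrix. It does not use $(*)$, and these lower bounds do not apply to it.

## 5 The numerical evidence revisited

Dai et al. (2025, Table 1) report small values of the unnormalized discrepancy
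$$M_2+M_1\mathbb E[m^2]=\sigma_2^4\,\Xi^{-1}(b-va).$$
This quantity does not control the size. For (5) with a fixed small $\eta$, the estimates in Appendices C and D give $\sigma_2^4/\Xi\lesssim N^{-3}$ and $|b-va|\lesssim N^{1/2}$. The discrepancy is therefore $O(N^{-5/2})$, while the limiting rejection probability tends to one.

Two of the three laws in that table are $u(x)=W(x^2-x)$ and $u(x)=Wx^2(1-x)^2$, with $W$ uniform on $[-1,1]$. Both are covered by the next result.

**Proposition 5.1.** *Let $u=W\phi$ satisfy Assumption 2.1, where $W$ is a real random variable and $\phi$ is deterministic. There is $\alpha_*>0$ such that $b_1>va_1$ for all $\alpha\in(-\alpha_*,0)$. For these $\alpha$, identity $(*)$ fails for every $K$.*

These two laws have $d=1$, and the third has $d\le11$. None of them probes the large-$d$ regime which, by Proposition 4.1, is necessary for the size to approach one.

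## Appendix A. Preliminaries and proofs of Propositions 3.1 and 4.1

**Inverse maps.** Let $G=\mathrm{id}+g$ be an increasing homeomorphism of $[0,1]$, and let $\bar g=\mathrm{id}-G^{-1}=g\circ G^{-1}$. The functions $g$ and $\bar g$ have the same sign at each point. Since $g(0)=g(1)=0$,
$$\int|\bar g|^p\,dx=\int|g|^p\,(dx+dg)=\int|g|^p\,dx.\tag{A.1}$$
If $g$ and $\bar g$ are proportional, they are therefore equal. Every orbit of $G$ is then an arithmetic progression in $[0,1]$, hence constant. Thus
$$g\text{ and }\bar g\text{ are proportional only if }g=0.\tag{A.2}$$

**Stationarity.** Theorem 1 of Zhu and Müller (2023) states that if the $m$-step iteration of (1) contracts expected $L^1$ distances at a geometric rate, then its backward iterates converge almost surely in $L^1$ to the unique stationary solution. Here $\mathbb E|T_\epsilon(x)-T_\epsilon(y)|=|x-y|$ by monotonicity, and inversion is an $L^1$ isometry of $\mathcal T$. One step therefore contracts by the factor $|\alpha|$. The solution is a function of the i.i.d. innovations, so it is ergodic.

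Each $A_i$, and hence each $T_i$, is strictly increasing. If $\alpha<0$, it follows in turn that $T_i^{-1}$, $A_i$ and $T_{i+1}$ are continuous. If $\alpha>0$, the total size $J_i$ of the jumps of $T_i$ satisfies $\mathbb EJ_i=\alpha\mathbb EJ_{i-1}$, so $J_i=0$. Finally, $\Xi>0$ by (2) and (A.1).

**Proof of Proposition 3.1.** The last term of (2) is a martingale difference. By the ergodic theorem and (A.2), the regression with the wrong regressor has a strictly larger limiting residual variance. The correct regressor is thus selected with probability tending to one, and (3) gives
$$\widehat\alpha-\alpha=\frac1{f_n\Xi}\sum_{i\le f_n}\langle u_i,w_{i-1}\rangle+o_p(n^{-1/2}).$$

For small $t$, let $A_{i,t}=\mathrm{id}+(\alpha+t)X_i$. The residual at the parameter $\alpha+t$ is
$$T_{\epsilon_i}\circ\big(\mathrm{id}-t\,X_{i-1}\circ A_{i-1,t}^{-1}\big)-\mathrm{id}=u_i-t(1+u_i')h_{i-1}+t\,r_i(t).$$
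By uniform continuity, $\sup_{0<|t|\le\delta}\sup_x|r_i(t)(x)|\to0$ almost surely and boundedly as $\delta\to0$. Since $\mathbb Eu=\mathbb Eu'=0$, the ergodic theorem yields
$$\frac1{l_n}\sum_i\langle\widehat u_i,\widehat u_{i+k}\rangle=\frac1{l_n}\sum_i\langle u_i,u_{i+k}\rangle-\Xi a_k(\widehat\alpha-\alpha)+o_p(n^{-1/2}).$$
It also shows that $\widehat\sigma_1$ and $\widehat\sigma_2$ are consistent.

The vectors $(\langle u_i,u_{i-1}\rangle,\dots,\langle u_i,u_{i-K}\rangle,\langle u_i,w_{i-1}\rangle)^\top$ are bounded, stationary and ergodic martingale differences with covariance
$$\sigma_2^4\begin{pmatrix}I_K&b\\b^\top&v\end{pmatrix}.$$
Their normalized partial sums converge to a Brownian motion with this covariance (Hall and Heyde, 1980). Its increments over $[0,k_f]$ and $[1-k_l,1]$ give (4). ∎

**Two Gaussian estimates.** The quadratic form of $\Lambda$ agrees with that of $I_K$ on $a^\perp$, so at most one eigenvalue exceeds one. Hence $Z^\top\Lambda Z$ lies stochastically between $\lambda_{\max}Z_1^2$ and $\lambda_{\max}Z_1^2+\sum_{k\ge2}Z_k^2$. It follows that
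$$1-\beta(P)\asymp\{1+\lambda_{\max}(\Lambda)\}^{-1/2}.\tag{A.3}$$
Near $I_K$, the rejection probability is a smooth, orthogonally invariant function of $\Lambda$, with positive derivative along $tI_K$. So there is $c_*>0$ such that, near $I_K$,
$$\beta(P)=\beta+c_*\operatorname{tr}(\Lambda-I_K)+O(\|\Lambda-I_K\|_{\rm op}^2).\tag{A.4}$$

**A seminorm.** For random functions, put
$$(f,g)_*=\sigma_2^{-4}\,\mathbb E\langle\mathcal Cf,g\rangle,\qquad \|f\|_*=(f,f)_*^{1/2}\le\|f\|_2/\sigma_2.$$
The inequality holds because $\|\mathcal C\|_{\rm op}\le\sigma_2^2$. The $u_j$ are orthonormal for this form, $b_k=(u_{1-k},w_0)_*$, and $v=\|w_0\|_*^2$. With $\Delta=\|w_0-L_0\|_*$, Bessel's inequality and the triangle inequality give
$$|b|^2\le v,\qquad |b-\mathbf e|\le\Delta,\qquad \big|\sqrt v-(1-\alpha^2)^{-1/2}\big|\le\Delta.\tag{A.5}$$
In particular, (4) and (A.3) imply
$$1-\beta(P)\asymp(1+v|a|^2)^{-1/2}.\tag{A.6}$$
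Indeed, the last term of (4) is positive semidefinite with norm $k_{ra}v|a|^2$, and the middle term has norm at most $2k_{ov}(v|a|^2)^{1/2}$.

**Proof of Proposition 4.1.** By (A.1), $\|h_0\|_2^2=\Xi$. Bessel's inequality for $\|\cdot\|_2$ then gives $|a|^2\le\sigma_1^2/\Xi$. Also,
$$\|w_0\|^2\le\frac1{1-|\alpha|}\int h_0^2\,(A_0^{-1})'=\frac{\|X_0\|^2}{1-|\alpha|},$$
so $v\le\Xi/\{(1-|\alpha|)\sigma_2^2\}$. Multiply the two bounds and apply (A.6). ∎

## Appendix B. Expansion of the ATM process

In this appendix we assume $\underline c\le T_\epsilon'\le1+\bar R$. Let $Y_i=T_i-\mathrm{id}$ and $\iota=\mathbb I\{\alpha<0\}$. Then
$$Y_i=\alpha X_{i-1}+u_i\circ(\mathrm{id}+\alpha X_{i-1}),\qquad X_i=Y_i\circ(\mathrm{id}-\iota X_i),\qquad h_i=X_i\circ(\mathrm{id}-\alpha h_i).\tag{B.1}$$
The quadratic part of $w_i$ will be
$$B_i=-2\alpha L_iL_i'+\sum_{k\ge0}\alpha^k\big(\alpha L_{i-k-1}u'_{i-k}-\iota L_{i-k}L'_{i-k}\big)=\sum_{j,l\ge0}c_{jl}\,u_{i-j}u'_{i-l}.$$
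The coefficients are absolutely summable, and the diagonal ones are
$$c_j:=c_{jj}=-2\alpha^{2j+1}-\iota\,\alpha^j\,\frac{1-\alpha^{j+1}}{1-\alpha}.\tag{B.2}$$

We prove the next two lemmas for the chain started at $T_{i_0}=\mathrm{id}$, with $u_i$ replaced by zero for $i\le i_0$ in $L_i$ and $B_i$. Its states are $C^1$ diffeomorphisms, every recursion below starts from zero, and the constants do not depend on $i_0$.

As $i_0\to-\infty$, the functions $X_i,h_i,L_i,B_i$ converge almost surely in $L^2[0,1]$. By (3), the uniformly bounded $w_i$ converge weakly. Lower semicontinuity and Fatou's lemma transfer the $\|\cdot\|_2$ bounds on $X_i-L_i$, $h_i-L_i$, $w_i-L_i$ and $w_i-L_i-B_i$ to the stationary solution. Uniform Lipschitz bounds transfer as well. Only these conclusions are used outside the two lemmas.

**Lemma B.1.** *Let $2\le p<\infty$, $2\le q\le\infty$ and $1/r=1/p+1/q$. There is $\eta_0>0$ with the following property. Suppose that $\sup_x\mathbb E|u'(x)|\le\eta_0$ if $q<\infty$, and that $\|u'\|_\infty\le\eta_0$ if $q=\infty$. Then, for $f\in\{X_i,Y_i,h_i\}$,*
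$$\|f\|_p\lesssim\|u\|_p,\qquad \|f'\|_q\lesssim\|u'\|_q,\qquad \|f-L_i\|_r+\|w_i-L_i\|_r\lesssim\|u\|_p\|u'\|_q.$$

The constants may depend on $p$ and $q$. For a given $s$ we use finitely many pairs and take the smallest $\eta_0$.

*Proof.* By (A.1), $\|X_i\|_p=\|Y_i\|_p=\|h_i\|_p$. By (2),
$$\|Y_i\|_p\le|\alpha|\,\|Y_{i-1}\|_p+(1-|\alpha|)^{-1/p}\|u\|_p.$$
This proves the first bound.

For $q<\infty$, let $\varphi(t)=|t-1|^q(1+t^{1-q})$ and
$$\Psi(G)=\int\varphi(G')=\int|G'-1|^q+\int|(G^{-1})'-1|^q.$$
The function $\varphi$ is convex, being the sum of $|t-1|^q$ and its perspective $t|1/t-1|^q$, and $\varphi(1)=0$. Since $\Psi(G^{-1})=\Psi(G)$, we get $\Psi(A_i)\le|\alpha|\Psi(T_i)$ for either sign of $\alpha$.

Let $z\in[\underline c,1+\bar R]$, $t\ge1-|\alpha|$ and $\delta>0$. Writing $zt-1=z(t-1)+(z-1)$ gives
$$\varphi(zt)\le(1+\delta)(1+C|z-1|)\,\varphi(t)+C_\delta|z-1|^q.$$
Take $z=T_{\epsilon_i}'\circ A_{i-1}$ and $t=A_{i-1}'$, and condition on the past. Then
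$$\mathbb E\Psi(T_i)\le(1+\delta)(1+C\eta_0)|\alpha|\,\mathbb E\Psi(T_{i-1})+C_\delta'\|u'\|_q^q.$$
For small $\delta$ and $\eta_0$ this is a contraction, so
$$\mathbb E\Psi(T_i)+\mathbb E\Psi(A_i)\lesssim\|u'\|_q^q.\tag{B.3}$$
This contains the second bound.

For $q=\infty$, put $\eta=\|u'\|_\infty$. We have
$$\|Y_i'\|_\infty\le|\alpha|(1+\eta)\|X_{i-1}'\|_\infty+\eta,\qquad \|X_i'\|_\infty\le\frac{\|Y_i'\|_\infty}{1-\|Y_i'\|_\infty},$$
the latter whenever $\|Y_i'\|_\infty<1$. For small $\eta$, induction bounds both norms by $2\eta/(1-|\alpha|)$. Then $h_i'=(X_i'/A_i')\circ A_i^{-1}$ is also $O(\eta)$.

Finally, if $\mathrm{id}+g$ is an increasing homeomorphism of $[0,1]$, then $\mathrm{id}+tg$ has slope at least $1-t$. The identity $f\circ(\mathrm{id}+g)-f=g\int_0^1f'\circ(\mathrm{id}+tg)\,dt$ and Hölder's inequality give
$$\|f\circ(\mathrm{id}+g)-f\|_r\le\|g\|_p\|f'\|_q\int_0^1(1-t)^{-1/q}dt\le2\|g\|_p\|f'\|_q.\tag{B.4}$$
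Apply this to the three compositions in (B.1), and apply Hölder's inequality to $h_ih_i'$. Up to errors of order $\|u\|_p\|u'\|_q$, we obtain $w_i=h_i=X_i=Y_i=\alpha X_{i-1}+u_i$. Iteration proves the third bound. ∎

Taking $(p,q)=(2,\infty)$, and decreasing $\eta_0$ if necessary, we obtain
$$a=(1-\alpha^2)\mathbf e+O(\eta),\qquad \Delta\lesssim\eta\,d^{1/4}\qquad\text{whenever }\|u'\|_\infty\le\eta\le\eta_0.\tag{B.5}$$

**Lemma B.2.** *Let $\gamma\in\{1/4,1\}$, $p=2+2\gamma$ and $q=2p/\gamma$. Suppose that $\sup_x\mathbb E|u'(x)|\le\eta_0$ and $|u'(x)-u'(y)|\le H|x-y|^\gamma$. Then, with a constant independent of $H$,*
$$\|w_i-L_i-B_i\|_2\lesssim\|u\|_p\,\mathcal E,\qquad \mathcal E=\|u'\|_q^2+H\|u\|_p^\gamma.$$

*Proof.* Put $m=q/2$, so that $\gamma m=p$ and $1/p+1/m=1/2$. Note that $L_i'$ is $\gamma$-Hölder with constant $H/(1-|\alpha|)$.

*Step 1: $\|f'-L_i'\|_m\lesssim\mathcal E$ for $f\in\{X_i,Y_i,h_i\}$.* Differentiating (2) gives
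$$Y_i'-L_i'=\alpha(X_{i-1}'-L_{i-1}')+(u_i'\circ A_{i-1}-u_i')+\alpha X_{i-1}'\,(u_i'\circ A_{i-1}).$$
By Lemma B.1, the last two terms have $\|\cdot\|_m$ norm $O(\mathcal E)$.

Next, let $(f,g,c)$ be $(Y_i,X_i,\iota)$ or $(X_i,h_i,\alpha)$. Put $G=\mathrm{id}+cf$, so that $g=f\circ G^{-1}$ and $G^{-1}=\mathrm{id}-cg$. If $c=0$, then $g=f$. Otherwise $G$ is $T_i$ or $A_i$, and
$$g'-L_i'=(f'-L_i')\circ G^{-1}+(L_i'\circ G^{-1}-L_i')-c\,(f'^2/G')\circ G^{-1}.$$
The second term has norm $O(H\|g\|_p^\gamma)$. The $m$th power of the norm of the third is
$$|c|^{-m}\,\mathbb E\int|G'-1|^q(G')^{1-m}\lesssim\mathbb E\Psi(G)\lesssim\|u'\|_q^{2m},$$
by (B.3). For the first term, $G'\le1+\delta+C_\delta|f'|^m$ and the Cauchy–Schwarz inequality give
$$\mathbb E\int|f'-L_i'|^mG'\le(1+\delta)\|f'-L_i'\|_m^m+C_\delta'\|u'\|_q^{2m}.$$
Thus $\|g'-L_i'\|_m\le(1+\delta)\|f'-L_i'\|_m+C_\delta''\mathcal E$. Choose $\delta$ with $(1+\delta)|\alpha|<1$ and iterate.

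*Step 2: the expansion.* Write $\approx$ for equality up to $O(\|u\|_p\mathcal E)$ in $\|\cdot\|_2$. With $(f,g,c)$ as above,
$$g-f=\{L_i\circ(\mathrm{id}-cg)-L_i\}+\{(f-L_i)\circ(\mathrm{id}-cg)-(f-L_i)\}.$$
The second bracket is $\approx0$, by Step 1 and (B.4) with exponents $(p,m)$. The first equals $-cgL_i'+O(H|g|^{1+\gamma})$, and this remainder is $\approx0$ because $p=2(1+\gamma)$. Moreover, with $1/r=1/p+1/q$,
$$\|(g-L_i)L_i'\|_2\le\|g-L_i\|_r\|L_i'\|_q\lesssim\|u\|_p\|u'\|_q^2.$$
Hence $g\approx f-cL_iL_i'$.

The same Taylor and Hölder bounds give $u_i\circ A_{i-1}\approx u_i+\alpha L_{i-1}u_i'$. Also,
$$h_ih_i'-L_iL_i'=(h_i-L_i)h_i'+L_i(h_i'-L_i')\approx0.$$
Therefore
$$X_i\approx\alpha X_{i-1}+u_i+\alpha L_{i-1}u_i'-\iota L_iL_i',\qquad w_i\approx X_i-2\alpha L_iL_i'.$$
Iterating the first relation proves the lemma. ∎

## Appendix C. Upper bounds on the size

Let $P\in\mathcal P_s(R,D)$ with $s>1$, and let $\xi_k(x)=\sqrt2\sin(\pi kx)$. Fix a smooth even function $\omega$ with values in $[0,1]$, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Put
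$$V_Nu=\sum_{k\ge1}\omega(k/N)\langle u,\xi_k\rangle\xi_k.$$
The odd 2-periodic extension of $u$ satisfies the same Hölder condition as $u$. On this extension, $V_N$ acts by convolution with an even Schwartz kernel of integral one at scale $1/N$. Taylor's formula gives the classical Jackson bounds
$$|u-V_Nu|\le C_0RN^{-s},\qquad |u'-(V_Nu)'|\le C_0RN^{1-s}.\tag{C.1}$$
Note that $V_1u=0$.

**Lemma C.1.** *For finite $p,q\ge2$, with sums over $N=1,2,4,\dots$,*
$$\|u\|_p^p\lesssim R^{p-2}\sigma_2^2\sum_NN^{2s-sp}\min(N,d)^{1/2},\qquad \|u'\|_q^q\lesssim R^{q-2}\sigma_2^2\sum_NN^{2s-(s-1)q}\min(N,d)^{1/2}.$$

*Proof.* By the Cauchy–Schwarz inequality,
$$\|V_Nu\|_2^2\le\sum_{k<N}\langle\mathcal C\xi_k,\xi_k\rangle\le\min(\sqrt N\sigma_2^2,\sigma_1^2)=\sigma_2^2\min(N,d)^{1/2}.$$
Also $\|(V_Nu)'\|_2\le\pi N\|V_Nu\|_2$. By (C.1) and Chebyshev's inequality, each of the sets $\{|u|>2C_0RN^{-s}\}$ and $\{|u'|>2C_0RN^{1-s}\}$ has $\mathbb P\otimes dx$ measure
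$$O\big(R^{-2}N^{2s}\sigma_2^2\min(N,d)^{1/2}\big).$$
Both sets are null for $N=1$. Summing over the dyadic layers proves the lemma. ∎

At $s=5/4$, combining Lemmas B.1 and C.1 would lose a logarithmic factor. The next estimate removes it. Its proof uses the dyadic splitting of products familiar from Bony (1981).

**Lemma C.2.** *If $s=5/4$, then $\|uu'\|_*\lesssim R$.*

*Proof.* For $j\ge1$, let $U_j=V_{2^j}u-V_{2^{j-1}}u$. Its frequencies lie in $(2^{j-2},2^j)$, and $|U_j|\lesssim R2^{-5j/4}$. By (C.1), $u=\sum_jU_j$ converges absolutely in $C^1$.

Let $\nu_{ij}$ be the $L^2([0,1]^2)$ norm of $\mathcal C_{ij}(x,y)=\mathbb E[U_i(x)U_j(y)]$. Each frequency belongs to at most two blocks, so
$$\sum_{i,j}\nu_{ij}^2\le4\sigma_2^4.\tag{C.2}$$
Put $v_j(x)=\mathbb EU_j(x)^2$. As a function of $y$, $\mathcal C_{jj}(x,y)$ is a sine polynomial of degree less than $2^j$. Hence $v_j(x)^2\le2^{j+1}\int\mathcal C_{jj}(x,y)^2dy$, and
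$$\|v_j\|\lesssim2^{j/2}\nu_{jj}.\tag{C.3}$$

Let $\tilde u$ be an independent copy of $u$. Integration by parts gives
$$4\sigma_2^4\|uu'\|_*^2=\mathbb E\Big(\int\tilde u'u^2\Big)^2=\sum_{i,i',j_1,\dots,j_4}\iint\partial_x\partial_y\mathcal C_{ii'}\cdot F_{\mathbf j},$$
where $F_{\mathbf j}(x,y)=\mathbb E[U_{j_1}(x)U_{j_2}(x)U_{j_3}(y)U_{j_4}(y)]$. By orthogonality of cosines, a term vanishes unless
$$m:=\max(j_1,j_2)-i\ge-2,\qquad m':=\max(j_3,j_4)-i'\ge-2.$$

Let $k_1\le k_2\le k_3\le k_4$ be the $j$'s in increasing order. In $F_{\mathbf j}$, bound the factors with indices $k_3,k_4$ uniformly, and apply the Cauchy–Schwarz inequality to the other two. By (C.3),
$$\|F_{\mathbf j}\|_{L^2}\lesssim R^22^{-5(k_3+k_4)/4}\big(\|v_{k_1}\|\|v_{k_2}\|\big)^{1/2}\lesssim R^22^{(k_1+k_2)/4-5(k_3+k_4)/4}(\nu_{k_1k_1}\nu_{k_2k_2})^{1/2}.$$
Furthermore, $\|\partial_x\partial_y\mathcal C_{ii'}\|_{L^2}\lesssim2^{i+i'}\nu_{ii'}$ and $i+i'\le k_3+k_4-m-m'$. With $r=k_4-k_1$, the term is therefore at most a constant times
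$$R^2\,2^{-m-m'-r/4}\,\nu_{ii'}(\nu_{k_1k_1}\nu_{k_2k_2})^{1/2}.$$

Group together the index sextuples that differ by a common integer shift. Within a group, $m$, $m'$ and $r$ are constant, and the products of the $\nu$'s sum to at most $4\sigma_2^4$ by Hölder's inequality and (C.2). At most $(r+1)^4$ groups share a given triple $(m,m',r)$. Since
$$\sum_{m,m'\ge-2}\ \sum_{r\ge0}(r+1)^42^{-m-m'-r/4}<\infty,$$
the total is $O(R^2\sigma_2^4)$. ∎

**Proof of the upper bounds on the size in Theorem 4.1.** For $s>5/4$ we have $\mathcal P_s(R,D)\subset\mathcal P_{5/4}(R,D)$ with the same $\kappa$, so assume $1\le s\le5/4$. Call $P$ *small* if $\|u'\|_\infty\le\eta_0$ when $s=1$, and if $\sup_x\mathbb E|u'(x)|\le\eta_0$ when $s>1$. We claim that
$$\Delta\lesssim\kappa\quad\text{for small }P.\tag{C.4}$$

For $s=1$, this is (B.5).

For $1<s<5/4$, take $p=(4s-2)/s$ and $q=(4s-2)/(s-1)$, so that $1/p+1/q=1/2$. Both sums in Lemma C.1 equal
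$$\sum_NN^{2-2s}\min(N,d)^{1/2}\lesssim d^{5/2-2s}.$$
Lemma B.1 now gives $\Delta\lesssim\|u\|_p\|u'\|_q/\sigma_2\lesssim Rd^{5/4-s}$.

For $s=5/4$, take $p=5/2$ and $q=20$. Both sums in Lemma C.1 are bounded uniformly in $d$. With $\Pi=\sigma_2^2/R^2$, this gives $\|u\|_p\lesssim R\Pi^{2/5}$ and $\|u'\|_q\lesssim R\Pi^{1/20}$. Lemma B.2 with $\gamma=1/4$ then yields
$$\|w_0-L_0-B_0\|_*\lesssim R^2+R^{5/4}\lesssim R.$$
For $j\ne l$, independence gives
$$\|u_ju_l'\|_*^2=\sigma_2^{-4}\iint\mathcal C(x,y)^2\,\mathbb E[u'(x)u'(y)]\,dx\,dy\le R^2.$$
Lemma C.2 covers $j=l$. Since the $c_{jl}$ are absolutely summable, $\|B_0\|_*\lesssim R$. This proves (C.4).

Next, (2) gives
$$|u_i|\le|u_i\circ A_{i-1}|+\bar R|X_{i-1}|\le|Y_i|+(1+\bar R)|X_{i-1}|.$$
Hence $\sigma_1^2\lesssim\Xi$ and $|a|^2\le\sigma_1^2/\Xi\lesssim1$. For small $P$, (A.5) and (C.4) therefore imply
$$v|a|^2\lesssim1+\kappa^2.\tag{C.5}$$

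Now suppose that $P$ is not small. If $s=1$, then $R>\eta_0$, and (C.5) follows from Proposition 4.1. If $s>1$, choose a constant $N$ with $C_0\bar RN^{1-s}\le\eta_0/2$. By (C.1),
$$\eta_0/2\le\sup_x\mathbb E|(V_Nu)'(x)|\le\sqrt2\,\pi N^2\sigma_2.$$
Thus $d\le\sigma_2^{-4}\lesssim1$, and Proposition 4.1 again gives (C.5). By (A.6), $1-\beta(P)\gtrsim(1+\kappa)^{-1}$ on the whole class.

Finally, let the split be balanced. Then
$$\Lambda-I_K=k_{ov}\{a(va-b)^\top+(va-b)a^\top\}.\tag{C.6}$$
If $\kappa$ is sufficiently small, then $\|u'\|_\infty\le R\le\kappa\le\eta_0$. By (A.5), (B.5) and (C.4), $va-b=O(\kappa)$. So (A.4) gives $|\beta(P)-\beta|\lesssim\kappa$. For larger $\kappa$ this bound is trivial. ∎

## Appendix D. Lower bounds on the size

**Lemma D.1.** *For all $0<|\alpha|<1$ and $K\ge1$,*
$$G_K(\alpha):=2(1-\alpha^{2K})\sum_{j\ge0}\alpha^jc_j-\sum_{j=0}^{K-1}\alpha^jc_j<0.$$
*In particular, some $c_j$ is nonzero.*

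*Proof.* Put $z=\alpha^K$ and sum the geometric series given by (B.2). For $\alpha>0$,
$$G_K(\alpha)=-\frac{2\alpha(1-z)(1+z-z^2)}{1-\alpha^3}<0.$$
For $\alpha<0$,
$$G_K(\alpha)=\frac{1-z}{(1-\alpha)^2}\left\{\frac{\alpha(2\alpha-1)(1+z-z^2)}{1+\alpha+\alpha^2}-\frac{1+z}{1+\alpha}\right\}.$$
Here $\alpha(2\alpha-1)>0$, $1+z>0$ and $1+z-z^2\le1+z$. It therefore suffices that $\alpha(2\alpha-1)(1+\alpha)<1+\alpha+\alpha^2$. This is equivalent to $2|\alpha|(1-\alpha^2)<1$, which holds because the left side is at most $4/(3\sqrt3)$. ∎

**Proof of Theorem 4.2.** Take $\eta_1\le\min(\eta_0,1-\underline c,\bar R)$, to be decreased below, and put $\rho=\eta/N$.

The $N$ bumps are mutually orthogonal. They are also orthogonal to $\Phi$, since $\int\psi^2\psi'=0$. The norm $\|\Phi\|=\|\psi\psi'\|$ does not depend on $N$. The nonzero eigenvalues of $\mathcal C$ are therefore
$$\lambda_0=2\rho^2\|\psi\|^2/N\ \text{ on the span of the bumps},\qquad \lambda_1=\rho^2N^{-1/2}\|\Phi\|^2\ \text{ on }\Phi.$$
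Consequently $\sigma_1^2\asymp\rho^2$ and $\sigma_2^4=N\lambda_0^2+\lambda_1^2\asymp\rho^4/N$.

Since $SS'=N\Phi$,
$$uu'=\rho^2\big\{(2+\zeta)N\Phi+N^{-1/4}\zeta\sqrt{2+\zeta}\,(S\Phi)'+N^{-1/2}\Phi\Phi'\big\}.$$
As $S$ is centered and independent of $\zeta$, it follows that
$$\mathbb E[\zeta\,uu']=\rho\eta\,\Phi.\tag{D.1}$$
By (6), (B.5), and Lemma B.2 with $\gamma=1$ and $H=\eta N$,
$$a=(1-\alpha^2)\mathbf e+O(\eta),\qquad \Delta\lesssim\tau,\qquad \|w_0-L_0-B_0\|_*\lesssim\rho\eta^2/\sigma_2\asymp\eta\tau.\tag{D.2}$$

*(i)* Fix $j$ with $c_j\ne0$, and let $\zeta^*$ be the sign $\zeta$ that appears in $u_{-j}$. By independence, $\mathbb E[\zeta^*u_{-k}u'_{-l}]=0$ unless $k=l=j$. So (D.1) gives $\mathbb E[\zeta^*B_0]=c_j\rho\eta\Phi$. By Jensen's inequality,
$$\|B_0\|_*\ge|c_j|\,\rho\eta\,\lambda_1^{1/2}\|\Phi\|/\sigma_2^2\asymp\tau.$$
For small $\eta_1$, (D.2) now gives $\Delta\gtrsim\tau$ and $|a|\gtrsim1$. By (A.5), $1+v|a|^2\gtrsim1+\tau^2$, and (A.6) proves (i).

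*(ii)* We have $\mathcal Cu=\lambda_0u\pm(\lambda_1-\lambda_0)\rho N^{-1/4}\zeta\Phi$ and $\langle u,uu'\rangle=0$. By (D.1),
$$\vartheta:=(u,uu')_*=\pm(\lambda_1-\lambda_0)\,\rho^2\eta N^{-1/4}\|\Phi\|^2/\sigma_2^4.$$
For large $N$ we have $\lambda_1\ge2\lambda_0$. Thus $|\vartheta|\asymp\tau$, and we may choose its sign.

By independence, $(u_{-j},B_0)_*=c_j\vartheta$ for every $j\ge0$. Since $\eta\le\tau$, (D.2) gives
$$b_k=\alpha^{k-1}+c_{k-1}\vartheta+O(\tau^2),\qquad v=\frac1{1-\alpha^2}+2\vartheta\sum_{j\ge0}\alpha^jc_j+O(\tau^2).$$
Substituting into (C.6), we find that $\Lambda-I_K=O(\tau)$ and
$$\operatorname{tr}(\Lambda-I_K)=2k_{ov}(1-\alpha^2)\,G_K(\alpha)\,\vartheta+O(\eta+\tau^2).$$
Here $k_{ov}=k_{ra}/2>0$. By Lemma D.1, the choice $\vartheta<0$ makes the leading term positive and of order $\tau$. Since $\eta=\tau N^{-1/4}$, this term dominates both the error above and the error in (A.4) once $N_0$ is large and $\eta_1$ is small. This proves (ii). ∎

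**Proof of the lower bounds on the size in Theorem 4.1.** Put $D_0=N_0+1$. By (6),
$$|u'(x)-u'(y)|\le\min(2\eta,\eta N|x-y|)\le2\eta N^{s-1}|x-y|^{s-1}.$$
So $P^\pm_{N,\eta}\in\mathcal P_s(R,D)$ whenever $N+1\le D$ and $\eta\le\min(\eta_1,RN^{1-s}/2)$. Take $N=\lfloor D\rfloor-1$ if $s<5/4$, and $N=N_0$ otherwise. In both cases $RN^{5/4-s}\asymp\kappa$.

For part (i), take $\eta=\min(\eta_1,RN^{1-s}/2)$. Since $R\le\bar R$, this gives $\tau\asymp\kappa$, and Theorem 4.2(i) applies.

For part (ii), choose $\eta$ so that $\tau=\min(\eta_1,RN^{5/4-s}/2)\asymp\min(1,\kappa)$, and apply Theorem 4.2(ii). Together with Appendix C, this proves Theorem 4.1. ∎

## Appendix E. Proof of Proposition 5.1

Normalize $\|\phi\|=1$. Then $\mathcal C=\sigma_1^2\,\phi\otimes\phi$ and $\sigma_2=\sigma_1$. Let $\bar u=\mathrm{id}-T_{\epsilon_0}^{-1}$.

The maps $A_i$ and $A_i^{-1}$ are uniformly within $|\alpha|$ of the identity. As $\alpha\uparrow0$, both $X_0=\mathrm{id}-A_{-1}^{-1}\circ T_{\epsilon_0}^{-1}$ and $h_0$ therefore converge uniformly to $\bar u$. By (A.1), $\Xi\to\mathbb E\|\bar u\|^2=\sigma_1^2$. By (3) and bounded convergence,
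$$a_1\to t,\qquad b_1\to t,\qquad v\to v_0,$$
where $t=\mathbb E\langle u_0,\bar u\rangle/\sigma_1^2$ and $v_0=\mathbb E\langle\phi,\bar u\rangle^2/\sigma_1^2$.

Since $u_0$ and $\bar u$ have the same sign at each point, $t>0$. By (A.2), $\bar u$ is not a multiple of $\phi$ when $u_0\ne0$, so $v_0<1$. Hence $b_1-va_1\to t(1-v_0)>0$. ∎
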